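# Coarsening Cyclic Linear Non-Gaussian Models with Latent Variables Has No Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

When all variables of a linear non-Gaussian (LiNG) model are observed, equivalent models share one condensation, which can be computed in cubic time. Madaleno, Pereira and Markham ask whether this invariance extends to latent variables. We show that even its natural weakening fails: the equivalent models need not have a *finest* condensation. Moreover, the least number of variables that must lie on feedback loops is NP-hard to approximate within a factor $2^{(\log N)^{1-\epsilon}}$, where $N$ counts all variables. Both results hold for generic weights with three observed variables, and three is the minimum. They also hold for loops among observed variables when every latent variable is a parentless confounder and faithfulness is not assumed. In the generic setting, we decide in polynomial time whether a graph is equivalent to an acyclic one, and in time $N^{O(t+1)}$ whether $t$ variables on loops suffice. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis.

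## 1 Introduction

Observational data determine a cyclic LiNG model only up to an equivalence class (Lacerda et al., 2008). Without latent variables, all members of the class agree on where the feedback is. They have the same strongly connected components (SCCs) and the same acyclic quotient, the *condensation* (Sharifian et al., 2025; Madaleno et al., 2026). Madaleno et al. identify the SCC partition as the *floor* of the lattice of acyclic coarsenings and recover it in cubic time. Their first open direction asks whether its invariance survives latent confounding.

Literal invariance is easy to break. If two latent variables both point to the only two observed variables, joining them in a 2-cycle changes nothing observable. Such a loop is superfluous, which suggests a repair: report the finest condensation among the equivalent models. We show that this object need not exist, and that finding a best substitute is intractable.

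**Contributions.**

- **No floor (Theorem 1, §4.2).** Equivalent models can require feedback while having no finest SCC partition, even up to renaming of the variables.
- **Hardness (Theorem 2, §4.3).** Finding an equivalent model with the most clusters is NP-hard. So is approximating the least number of variables on loops, even very coarsely.
- **A matching algorithm (Theorem 3, §4.3).** For any latent structure, one can decide in polynomial time whether feedback is necessary. For $t$ variables on loops, the exponent of the running time is $\Theta(t)$ under the Exponential Time Hypothesis (ETH).

After reviewing earlier work in §2, we fix the model in §3. §4 states the results and §5 discusses their scope. Complete proofs are in Appendix A.

## 2 Related Work

**Condensations of LiNG models** can be recovered by subset search (Kawahara et al., 2010) or by independent component analysis, ICA (Madaleno et al., 2026). Oh et al. (2026) give sample-complexity bounds for this target. Of these works, only the first allows confounding, and only inside clusters.

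**Latent variables** make ICA overcomplete. Hoyer et al. (2008) and Salehkaleybar et al. (2020) describe how a confounder can exchange roles with a noise term, which is the freedom behind Proposition 3(b). The closest work is Dai et al. (2026), who characterize equivalence for arbitrary latent structure and cycles. We ask which condensations occur within their classes, and at what cost the best can be found. Our use of minimum cuts below a set of children is related to the bottleneck condition of Adams et al. (2021).

**Matroid theory** supplies the starting point. The count in Lemma 1 is Mason's (1972). The saturation step in Proposition 1 is the maximal presentation of a transversal matroid (Bondy, 1972; Ardila and Ruiz, 2010), which Dai et al. carry over to causal models. We reprove these tools in the form we need and do not claim them as new. Replicating gates and feeding an output back to the inputs are familiar devices from the hardness of target set selection (Chen, 2009).

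## 3 Background

### 3.1 Cyclic models with latent variables

Let $G=(V,E)$ be a directed graph without self-loops, with $N=|V|$. The variables in $O\subseteq V$ are observed and the rest are latent. A model on $G$ is
$$X=BX+\varepsilon,$$
where $B_{uv}=0$ unless $v\to u$, and $I-B$ is invertible. The components of $\varepsilon$, called *sources*, are independent, nonconstant and non-Gaussian.

Let $C_v$ consist of $v$ and its children. Absorbing the scales of the sources, we replace $I-B$ by an invertible matrix $W$ whose column $w_v$ is supported on $C_v$. Then $X_O=A\varepsilon$, with *mixing matrix* $A=(W^{-1})_{O,\cdot}$. Equivalently,
$$Aw_v=e_v\quad(v\in O),\qquad Aw_v=0\quad(v\notin O).\tag{1}$$

A *cut* from $Z$ to $Y$ is a vertex set that meets every directed path from $Z$ to $Y$, including paths of length zero. We use two known facts.

- **(F1)** For generic $W$, the rank of $A_{Y,Z}$ is the largest number of vertex-disjoint paths from $Z$ to $Y$, and hence the least size of a cut (Talaska, 2012; Dai et al., 2026).
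- **(F2)** If $A\varepsilon$ and $A'\varepsilon'$ have the same law, with sources as above, then each nonzero column of $A'$ is a multiple of a column of $A$. This is Theorem 10.3.1 of Kagan et al. (1973), applied after merging proportional columns. Merged sources remain non-Gaussian by Cramér's theorem.

### 3.2 Two notions of equivalence

A graph is *irreducible* if its generic mixing matrix has nonzero, pairwise nonproportional columns. Let $\mathcal A(G)$ be the Zariski closure of its set of mixing matrices. The **class** of an irreducible graph $G$ consists of the irreducible graphs $H$ with $\mathcal A(H)=\mathcal A(G)$ up to a permutation of columns. Dai et al. (2026) express equivalence as equality of the ranks in (F1). The proofs of Lemma 1 and Proposition 1 show that the two formulations agree.

A model is *confounded* if its latent variables have no parents. The **fiber** of a distribution consists of all confounded models that generate it, with any number of latent variables. In a fiber we consider SCC partitions of $O$ only. Fibers extend the setting of Theorem 1 of Madaleno et al. (2026), which compares individual distributions and does not assume faithfulness.

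## 4 Coarsening Directed Graphs with Latent Variables

**Definition 1 (floor and feedback number).** A *floor* of a class or fiber is a member whose SCC partition refines that of every other member, after a renaming of variables that may depend on the other member. We write $\phi(H)$ for the number of vertices on directed cycles of $H$. The *feedback number* $\phi^*$ is the minimum of $\phi$ over all members.

Allowing arbitrary renamings makes the nonexistence of a floor a stronger statement. The quantity $\phi(H)$ counts the variables that the condensation of $H$ does not resolve individually.

### 4.1 Canonical graphs

Let $S$ be the set of sources, and let $r(Z)$ be the generic rank of $A_{O,Z}$. A *flat* is a subset of $S$ whose rank grows when any other source is added. Let $F_v$ be the smallest flat containing the sources of $C_v$.

**Lemma 1 (invariant flats).** *Up to renaming the latent variables, all members of a class have the same family $(F_v)_{v\in V}$.*

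Write $u\preceq v$ if $u$ is latent and $F_u\subseteq F_v$. A *matching* is a bijection $\mu:V\to S$ with $\mu(v)\in F_v$ for all $v$. Each member of the class has its own matching, which sends every variable to its noise term.

**Definition 2 (canonical graph).** For a matching $\mu$, the graph $G_\mu$ has an edge $v\to u$ exactly when $u\ne v$, $\mu(u)\in F_v$ and $u\not\preceq v$.

**Proposition 1 (canonical graphs suffice).**

*(a) Every $G_\mu$ belongs to the class and has the least number of edges in it.*

*(b) If a member $H$ has matching $\mu$, the SCC partition of $G_\mu$ refines that of $H$.*

*Proof sketch.* Enlarging each $C_v$ to $F_v$ does not increase the dimension of $\mathcal A(G)$. Column elimination then removes the edges $v\to u$ with $u\preceq v$. The remaining children of $v$ lie in a minimum cut, which $v$ must also reach in $H$. See Appendix A.2. ∎

Without latent variables, the matchings are the admissible permutations of Lacerda et al. (2008). The next result shows where a counterexample cannot lie. Its support argument is the transitive-closure route suggested by Madaleno et al. (2026).

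**Proposition 2 (where a floor survives).**

*(a) All members of a class have the same reachability among observed variables. A class has a floor if, in some member, no latent variable has a parent. This always holds when $|O|\le2$.*

*(b) A confounded model in which no total effect cancels is a floor of its fiber.*

### 4.2 The floor disappears

**Definition 3 (configuration).** A *configuration* is a finite set of points with a nonempty family of three-point subsets, called *lines*, such that any $l\ge2$ lines cover at least $l+3$ points. A *selection* $\mu$ chooses distinct points $\mu(\lambda)\in\lambda$, one for each line. The digraph $D_\mu$ on the lines has an edge $\lambda\to\lambda'$ when $\lambda\ne\lambda'$ and $\mu(\lambda')\in\lambda$.

Selections exist by Hall's theorem. Two lines share at most one point, so $D_\mu$ has no 2-cycle.

**Proposition 3 (realizing a configuration).**

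*(a) From a configuration one can construct in polynomial time an irreducible graph with three observed variables and out-degree at most three, whose canonical graphs are the digraphs $D_\mu$ together with vertices that lie on no cycle. Every selection occurs.*

*(b) Let $A$ have a row for each line and a column for each point, with $A_{\lambda p}\neq0$ exactly when $p\in\lambda$. Every member of the fiber of $A\varepsilon$ has the SCC partition of some $D_\mu$. Every selection whose columns in $A$ are linearly independent occurs.*

*Proof sketch.* In (a), the columns of the mixing matrix are points of the projective plane, and the lines are their only collinear triples. In (b), the noise terms of the observed variables form a basis among the columns. See Appendix A.4. ∎

**Example 1 (a loop that must exist and can be anywhere).** Let $\Gamma\ne K_4$ be a connected cubic graph. Take its edges as points, and the three edges at each vertex as a line. Any $l\ge2$ vertices span at most $2l-3$ edges, so this is a configuration.

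Every vertex of $D_\mu$ has in-degree one, so $D_\mu$ contains a cycle. Conversely, any cycle of $\Gamma$ can be the only one: select its edges in cyclic order, and let every other vertex select the first edge of a shortest path to it. Thus three observed variables can certify a hidden feedback loop while leaving every cycle of $\Gamma$ as a possible location.

The usual tie-breakers do not help. All these graphs have the least possible number of edges and a single directed cycle. For a generic mixing matrix, the column of $W$ belonging to a line is the unique linear relation among its three points. The two directions around a cycle therefore have reciprocal gains, and one of them is stable.

Configurations can also compute. For a monotone Boolean circuit $\Psi$, let $\operatorname{opt}(\Psi)$ be the least number of true inputs in a satisfying assignment.

**Lemma 2 (encoding a circuit).** *From $\Psi$ one can construct in polynomial time a configuration with*
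$$\operatorname{opt}(\Psi)\le\min_\mu\phi(D_\mu)\le3\operatorname{opt}(\Psi).$$
*The upper bound is met by a selection whose columns in the 0/1 incidence matrix are linearly independent.*

*Proof sketch.* A true input is represented by a directed triangle. The lines of true gates can then be placed without further cycles, and a true output allows all remaining lines to be placed. Copies of each gate make it too costly to bypass the circuit with other cycles. See Appendix A.5. ∎

**Theorem 1 (no floor).** *There is a class with three observed variables that has no floor. There is also a fiber that has no floor.*

*Proof sketch.* A small change to the configuration for $(y_1\wedge y_2)\vee y_3$ gives one member with two loops of size three and another with one loop of size five. No member refines both. See Appendix A.6. ∎

By Proposition 2, the first statement fails for two observed variables, and the second requires cancellation.

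### 4.3 The cost of a best condensation

**Theorem 2 (hardness).** *Let the input be either of the following, with $N$ sources:*

- *an irreducible graph with three observed variables and out-degree at most three, representing its class;*
- *a 0/1 mixing matrix with three ones per row, representing its fiber under Laplace sources.*

*In both cases:*

*(a) For every fixed $\epsilon>0$, it is NP-hard to approximate $\phi^*$ within a factor $2^{(\log N)^{1-\epsilon}}$. It is also NP-hard to find a member with the largest number of SCCs.*

*(b) Under ETH, no algorithm decides whether $\phi^*\le t$ in time $f(t)N^{o(t)}$, for any computable $f$.*

The proof is in Appendix A.7. The inputs are exact, so the obstacle would remain even if overcomplete ICA were solved perfectly.

For classes, part (b) is tight. Let $V'\subseteq V$ and $S'\subseteq S$ be the variables and sources not yet matched. A *block* is a nonempty set $T\subseteq V'$ with an injection $\nu:T\to S'$ such that $\nu(u)\in F_u$ for all $u\in T$, and
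$$u\in T,\quad v\in V'\setminus T,\quad \nu(u)\in F_v\quad\Longrightarrow\quad u\preceq v.$$
This says that no canonical edge enters $T$ from $V'\setminus T$, however $\nu$ is completed.

> **Algorithm 1.** $\textsf{Search}(V',S',t)$, first called with $(V,S,t)$.
>
> 1. While there is a block with one variable, delete its variable and its source.
> 2. If $V'$ is empty, accept.
> 3. For each block $(T,\nu)$ with $2\le|T|\le t$, accept if $\textsf{Search}(V'\setminus T,\ S'\setminus\nu(T),\ t-|T|)$ accepts.
> 4. Reject.

**Theorem 3 (time complexity).** *For any irreducible graph, Algorithm 1 decides in time $N^{O(t+1)}$ whether its class has $\phi^*\le t$, and if so yields a member with $\phi\le t$. In particular, equivalence to an acyclic graph is decidable in polynomial time.*

*Proof sketch.* An exchange argument shows that Step 1 never increases the optimum, and every branch of Step 3 spends part of the budget. See Appendix A.8. ∎

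## 5 Discussion

Without latent variables, one cubic-time computation says both whether feedback is present and where. With latent variables and generic weights, the first question remains polynomial. The second can have incompatible answers, and choosing an economical one is as hard as finding a light satisfying assignment of a monotone circuit.

**Limitations.** The lower bounds are worst-case statements and use many latent variables. For classes, the ambiguity necessarily involves latent variables, by Proposition 2(a). Algorithm 1 starts from one member of the class and does not address estimation from samples.

**Open directions.** (i) Is $\phi^*$ fixed-parameter tractable in the number of latent variables? (ii) How many samples are needed to certify the hidden loop of Example 1?

## A Additional Proofs

### A.1 Proof of Lemma 1

Work in one member, and identify each variable with its source. For a flat $F$, put
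$$\partial F=\{u\in F: u\in O\text{ or }C_u\not\subseteq F\}.$$

*The set $\partial F$ is the only minimum cut from $F$ to $O$.* It is a cut, since a path from $F$ to $O$ either leaves $F$ or ends inside it.

Let $Z$ be a minimum cut, and let $F'\supseteq F$ be the set of vertices all of whose paths to $O$ meet $Z$. By (F1), $r(F')\le|Z|=r(F)$, so $F'=F$. Every vertex of $F'\setminus Z$ is latent and has all its children in $F'$. Hence $\partial F\subseteq Z$, and minimality gives $\partial F=Z$. The argument also shows that $F$ contains every vertex that $\partial F$ cuts off from $O$.

*Latent variables.* Since $|\partial F|=r(F)$, and $C_u\subseteq F$ is equivalent to $F_u\subseteq F$,
$$|F|-r(F)=\#\{u\text{ latent}:F_u\subseteq F\}.\tag{2}$$
By induction over flats ordered by inclusion, $r$ determines the number of latent $u$ with $F_u=F$.

*Observed variables.* For $x\in O$, we claim that $F_x$ is the smallest flat $F$ with $\operatorname{rank}A_{O\setminus\{x\},F}<r(F)$. This inequality says that the columns of $F$ span $e_x$, so it holds for $F_x$ by (1).

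Suppose it holds for $F$, and take a cut $Z$ from $F$ to $O\setminus\{x\}$ of size $r(F)-1$. Then $Z\cup\{x\}$ is a minimum cut from $F$ to $O$. Thus $x\notin Z$ and $Z\cup\{x\}=\partial F$, so $x\in F$. A path from a child of $x$ to $O$ avoiding $\partial F$ would give a path from $x$ to $O\setminus\{x\}$ avoiding $Z$, which is impossible. So every child of $x$ lies in $F$, and $F_x\subseteq F$.

Both descriptions use only generic ranks, which all members share. ∎

### A.2 Proof of Proposition 1

*Saturation.* Let $\overline{\mathcal W}$ be the space of matrices whose column $v$ is supported on $F_v$. Let $\overline{\mathcal A}\supseteq\mathcal A(G)$ be the Zariski closure of their mixing matrices. Both varieties are irreducible, being closures of rational images of linear spaces.

The differential of $W\mapsto A$ is $\dot W\mapsto-A\dot WW^{-1}$, and the columns of $\dot W$ vary independently. Hence
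$$\dim\mathcal A(G)=\sum_vr(C_v)=\sum_v|\partial F_v|.$$
Likewise, $\dim\overline{\mathcal A}$ is the sum of the ranks of the sets $F_v$ in the enlarged graph. There $\partial F_v$ is still a cut from $F_v$ to $O$, because each $u\in F_v\setminus\partial F_v$ is latent and has $F_u\subseteq F_v$. So $\dim\overline{\mathcal A}\le\dim\mathcal A(G)$, and the varieties are equal.

*Elimination.* Fix a matching $\mu$ and identify $v$ with $\mu(v)$, so that $I\in\overline{\mathcal W}$. Clearly $\mathcal A(G_\mu)\subseteq\overline{\mathcal A}$. For $W\in\overline{\mathcal W}$, define $W'$ column by column:
$$w'_v=w_v-W_{\cdot,U}\,W_{U,U}^{-1}\,W_{U,v},\qquad U=\{u\ne v:u\preceq v\}.$$
This column is supported on $F_v\setminus U$, which consists of $v$ and its children in $G_\mu$. At $W=I$ all the inverses exist and $W'=I$. So $W'$ is defined and invertible for generic $W$.

The variables in $U$ are latent, so (1) gives $AW'=AW$. Hence $W'$ has the same mixing matrix as $W$, and $\mathcal A(G_\mu)=\overline{\mathcal A}$.

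*Edges.* In any member, $|C_v|\ge r(F_v)$. For latent $v$, the relation (1) improves this to $|C_v|\ge r(F_v)+1$. By (2), $G_\mu$ attains these bounds. This proves (a).

*Refinement.* Work in $H$, with its own matching. An edge $v\to u$ of $G_\mu$ has $u\in\partial F_v$. In $H$ there are $r(C_v)=|\partial F_v|$ disjoint paths from $C_v$ to $O$. Each meets $\partial F_v$, so one of them contains $u$. Thus $v$ reaches $u$ in $H$, which proves (b). ∎

### A.3 Proof of Proposition 2

(a) Generically, the support of row $x$ of $A$ is the set of ancestors of $x$. So $x$ reaches $x'$ exactly when the support of row $x$ is contained in that of row $x'$, a condition shared by all members. If no latent variable of a member has a parent, its nontrivial SCCs contain only observed variables. Each therefore lies inside an SCC of every other member.

Now let $|O|\le2$. By irreducibility, every flat other than $S$ has at most one element and has $|F|=r(F)$. By (2), every latent $u$ has $F_u=S$. An edge $v\to u$ of $G_\mu$ into a latent $u$ would require a flat $F_v\ne S$ containing both $\mu(u)$ and $\mu(v)$. So there is no such edge.

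(b) Let $C\subseteq O$ be closed under children in another member, whose observed weight matrix is $B'$. The columns of $(I-B')^{-1}$ indexed by $C$ span $\mathbb R^C$. By (F2), $C$ is a union of supports of columns of the given mixing matrix. When no total effect cancels, each such support is closed under children in the given model, and hence so is $C$.

Two variables share an SCC exactly when no set closed under children separates them. So the given SCC partition refines the other. ∎

### A.4 Proof of Proposition 3

(a) Fix a selection $\mu_0$. Take one latent variable for each point, and three observed variables with no children. Let $\mu_0(\lambda)$ have the other two points of $\lambda$ as its children. Let each unselected point have the three observed variables as its children.

Let $Y$ be a set of at most two vertices. Let $U$ be the set of vertices outside $Y$ that $Y$ cuts off from $O$, and suppose $U\neq\emptyset$. The set $U$ contains no observed variable and no unselected point. So it consists of the selected points of $|U|$ lines, all contained in $U\cup Y$. These lines cover at most $|U|+2$ points. Therefore $|U|=1$, $|Y|=2$, and $U\cup Y$ is a line.

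By (F1), the only dependent sets of at most three sources are the lines, which have rank two. So the graph is irreducible, and each line is a flat. The flats $F_v$ are:

- $\{x\}$, for an observed variable $x$;
- $\lambda$, for the variable $\mu_0(\lambda)$, which we now name $\lambda$;
- $S$, for each remaining latent variable.

A matching fixes the observed variables, restricts to an arbitrary selection on the variables $\lambda$, and gives the other points to the remaining variables. In $G_\mu$, the observed variables have no children, and the remaining variables have only observed children. The variable $\lambda$ points to the variables matched to its other two points. Hence the variables $\lambda$ induce $D_\mu$, and no other variable lies on a cycle.

(b) Take a member of the fiber, with observed weight matrix $B$. By (F2), the columns of $(I-B)^{-1}$ are multiples of distinct columns of $A$, indexed by a set $R$. A nonzero term of $\det A_{\cdot,R}$ gives a selection $\mu$ with image $R$. For $C\subseteq O$, the following are equivalent:

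1. $C$ is closed under children in the model.
2. Exactly $|C|$ columns of $A_{\cdot,R}$ are supported on $C$.
3. $C$ is closed under parents in $D_\mu$.

Statement 1 says that $I-B$ preserves $\mathbb R^C$, which implies 2. Conversely, 2 says that $I-B$ maps $\mathbb R^C$ onto a coordinate subspace. Since $I-B$ has unit diagonal, that subspace is $\mathbb R^C$.

Next, column $\mu(\lambda)$ can be supported on $C$ only if $\lambda\in C$. So 2 says that every column in $\mu(C)$ is supported on $C$, which is 3. The two SCC partitions therefore agree.

Finally, let $\mu$ be a selection with image $R$ and $A_{\cdot,R}$ invertible. Multiplying $X_O=A\varepsilon$ by the inverse gives
$$A_{\cdot,R}^{-1}X_O=\varepsilon_R+A_{\cdot,R}^{-1}A_{\cdot,R^c}\,\varepsilon_{R^c}.$$
Permute and scale these equations so that the matrix on the left has unit diagonal. The result is a member of the fiber with confounders $\varepsilon_{R^c}$. By the equivalence above, it has the SCC partition of $D_\mu$. ∎

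### A.5 Proof of Lemma 2

We may assume that $\Psi$ has $n\ge2$ inputs, no constants, and an output gate $o$, and that every other node feeds a gate. Put $m=n+2$.

*Construction.* We first define a hypergraph, whose vertices we call *cells*. Each input $y$ has cells $y^0,y^1,y^2$, and we put $K(y)=\{y^1,y^2\}$. Each gate $g$ has cells $K(g)=\{g^1,\dots,g^m\}$. The hyperedges are:

- for each input $y$, the sets $\{y^0,y^1\}$, $\{y^0,y^2\}$ and $\{y^0\}\cup K(o)$;
- for each AND gate $g$ with arguments $h_1,\dots,h_k$ and each $j$, the set $\{g^j\}\cup K(h_1)\cup\dots\cup K(h_k)$;
- for each OR gate $g$, each argument $h$ and each $j$, the set $\{g^j\}\cup K(h)$.

Every cell has degree at least three, and each $y^0$ has degree exactly three.

Each hyperedge is a point of the configuration. For a cell $c$ lying in hyperedges $e_1,\dots,e_k$, add new points $c_1,\dots,c_k$ and the *ring* of lines
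$$\{c_i,\ c_{i+1},\ e_i\},\qquad i\in\mathbb Z/k\mathbb Z.$$

*This is a configuration.* Choose $l\ge2$ lines, and suppose first that some ring contributes $u\ge2$ of them. These cover at least $2u+1$ points if they are not the whole ring. Otherwise they cover $2u$ points and $u\ge3$. Either way they cover at least $u+3$. Every other ring adds at least as many of its own points as lines.

If no ring contributes two lines, the chosen lines cover at least $2l+1\ge l+3$ points.

*Upper bound.* Take an optimal satisfying assignment. We define $\mu$ one ring at a time, and call a cell *open* once its ring is done. For each true input $y$, open $y^0$ by letting its $i$th line select its $i$th ring point. This creates a directed triangle that no other edge of $D_\mu$ enters.

Suppose that all cells of a hyperedge $e$ other than $c$ are open, and that $c$ is not. Number the ring of $c$ so that $e_1=e$. Let line $1$ select $e$, and let line $i$ select $c_i$ for $i=2,\dots,k$. Each of these lines has only earlier lines as parents in $D_\mu$. So this step opens $c$ without creating a cycle. A hyperedge is selected only by its last cell to open, so $\mu$ is injective.

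Use this step to open, in order:

1. the cells $K(y)$ of the true inputs;
2. the cells of the true gates in topological order, including $K(o)$;
3. the cells $y^0$, and then $K(y)$, of the false inputs;
4. the cells of the remaining gates in topological order.

We obtain $\phi(D_\mu)=3\operatorname{opt}(\Psi)$. The selected columns of the incidence matrix form the identity plus the adjacency matrix of $D_\mu$. This matrix is block triangular, and its diagonal blocks have determinant $1$ or $2$.

*Lower bound.* Let $\mu$ be any selection. Since $\operatorname{opt}(\Psi)\le n$, we may assume $\phi(D_\mu)\le n$. Call a cell *marked* if a line of its ring lies on a cycle of $D_\mu$. Set an input to true exactly when one of its three cells is marked. At most $\phi(D_\mu)$ inputs are true. We show that this assignment satisfies $\Psi$.

Suppose it does not. Let $\mathcal U$ consist of all cells of false inputs and all unmarked cells of false gates. Since at most $n=m-2$ cells are marked, $K(h)$ has at least two cells in $\mathcal U$ for every false node $h$. In particular, this holds for $h=o$.

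No hyperedge has exactly one cell in $\mathcal U$:

- A hyperedge $\{y^0,y^i\}$ has both or neither.
- A hyperedge $\{y^0\}\cup K(o)$ has at least two.
- A gate hyperedge has at least two if it lists a false argument. Otherwise its gate is true, and it has none.

Consider the lines in the rings of $\mathcal U$. Every point of such a line lies on a second such line. Applied to the selected point, this shows that each of these lines has a parent among them. They therefore contain a directed cycle. But no cell of $\mathcal U$ is marked, a contradiction. ∎

### A.6 Proof of Theorem 1

Apply the construction of Appendix A.5 to $(y_1\wedge y_2)\vee y_3$, with three copies of the hyperedge $\{y_3^0,y_3^1\}$. The arguments there are unchanged, except that the ring of $y_3^0$ now has length five. The only rings of length three are those of $y_1^0$ and $y_2^0$.

The satisfying assignment $\{y_1,y_2\}$ gives a selection whose nontrivial SCCs have sizes $3$ and $3$. The assignment $\{y_3\}$ gives one whose only nontrivial SCC has size $5$. Both selections have independent columns in the incidence matrix, since the identity plus an odd directed cycle has determinant $2$. By Proposition 3, both partitions occur in the corresponding class and in the corresponding fiber.

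If either had a floor, then by Propositions 1 and 3 some $D_\mu$ would refine both partitions up to renaming. Its nontrivial SCCs would have size at most three and total size at most five. There are no 2-cycles, so $D_\mu$ would be acyclic or have a single nontrivial SCC, a directed triangle.

A directed cycle uses two distinct points of each of its lines, and at least one of them is a ring point. It therefore contains at least two lines from every ring it meets. So a triangle lies within one ring, and must be that whole ring. The assignment defined in the lower bound of Appendix A.5 is then $\emptyset$, $\{y_1\}$ or $\{y_2\}$. None of these satisfies the formula, although $\phi(D_\mu)\le3=n$. This contradicts that argument. ∎

### A.7 Proof of Theorem 2

By Lemma 2 and Propositions 1 and 3, a monotone circuit $\Psi$ yields in polynomial time an input of either kind with
$$\operatorname{opt}(\Psi)\le\phi^*\le3\operatorname{opt}(\Psi),\qquad N\le|\Psi|^{O(1)}.$$

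(a) Dinur and Safra (2004) prove that, for every fixed $\delta>0$, it is NP-hard to approximate $\operatorname{opt}(\Psi)$ for monotone formulas within a factor $2^{(\log|\Psi|)^{1-\delta}}$. Taking $\delta=\epsilon/2$ absorbs the factor $3$ and the polynomial increase in size.

The number of variables being partitioned minus the number of SCCs lies between $\phi/2$ and $\phi$. So a member with the most SCCs has $\phi\le2\phi^*$, and finding one is NP-hard.

(b) Karthik et al. (2019) prove that, under ETH, no algorithm with running time $f(k)n^{o(k)}$ distinguishes $n$-vertex graphs with a dominating set of size at most $k$ from those with none of size at most $3k$. Dominating sets are the satisfying assignments of the monotone formula
$$\Psi=\bigwedge_v\ \bigvee_{u=v\text{ or }u\sim v}y_u.$$
Deciding whether $\phi^*\le3k$ distinguishes the two cases. ∎

### A.8 Proof of Theorem 3

By (F1), the flats $F_v$ and the relation $\preceq$ can be computed with polynomially many maximum flows. Keep them fixed throughout.

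For a matching from $V'$ onto $S'$, define a graph on $V'$ by Definition 2. Let $\psi(V',S')$ be the least value of $\phi$ over these graphs, with $\psi=\infty$ if there is no matching. By Proposition 1, $\psi(V,S)=\phi^*$.

No edge enters a block $(T,\nu)$ from $V'\setminus T$, so
$$\psi(V',S')\le\psi\bigl(V'\setminus T,\ S'\setminus\nu(T)\bigr)+\begin{cases}0,&|T|=1,\\ |T|,&|T|\ge2.\end{cases}\tag{3}$$

*Equality holds for every block with one variable.* Let the block match $u$ to the source $s$. We may assume $\psi(V',S')<\infty$. Let $\mu$ be an optimal matching. It suffices to find an optimal matching that sends $u$ to $s$.

Suppose $\mu(v)=s$ with $v\ne u$, and let $s'=\mu(u)$. The block condition gives $u\preceq v$, so $s'\in F_v$. Exchanging $s$ and $s'$ therefore gives a matching $\mu'$.

If $v\preceq u$, then $u$ and $v$ are latent and have the same flat. The two graphs are then isomorphic, and $\mu'$ is optimal.

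Otherwise $u\to v$ is an edge of $G_\mu$, since $\mu(v)=s\in F_u$. In $G_{\mu'}$, the variable $u$ has no parent, and edges into variables other than $u$ and $v$ are unchanged. Consider an edge $z\to v$ of $G_{\mu'}$ with $z\ne u$, so that $s'\in F_z$ and $v\not\preceq z$.

- If $u\preceq z$, then $s\in F_z$, and $z\to v$ is already an edge of $G_\mu$.
- If $u\not\preceq z$, then $z\to u\to v$ is a path in $G_\mu$.

So every variable on a cycle of $G_{\mu'}$ lies on a cycle of $G_\mu$, and again $\mu'$ is optimal.

*Correctness.* Step 1 preserves $\psi$. Suppose that afterwards $V'\ne\emptyset$ and $\psi(V',S')\le t$. An optimal graph has an SCC $T$ with no incoming edge. With its matching, $T$ is a block for which (3) is an equality. It is not a singleton, because Step 1 has ended, so $2\le|T|\le t$. By induction on $|V'|$, Step 3 accepts.

Conversely, the blocks along an accepting run combine into a matching $\mu$. Every cycle of $G_\mu$ lies within one block, so $\phi(G_\mu)\le t$.

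*Running time.* There are at most $N^{2j}$ candidate blocks of size $j$, and each is tested in polynomial time. The sizes chosen along a branch sum to at most $t$. So the total time is $(2N^2)^t\,N^{O(1)}$. For $t=0$ there is no branching. ∎
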